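\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Value of Communication Is Uncomputable: Pareto Fronts of Finite Markov Sources\\ under Exact MAP Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goal-oriented communication asks how much one more transmission is worth. For remote estimation of a Markov source, this value of communication has been defined as the absolute slope $\eta(F)$ of the Pareto front between the transmission frequency $F$ and the estimation cost. We study it for an irreducible finite source, Hamming distortion, a lossless channel, and the exact maximum a posteriori (MAP) receiver, which accounts for the information carried by silence. The front can be computed to any precision, and $1\le\eta(F)\le 1/F$ whenever the optimal error is positive. Our main result is that no algorithm can improve on these two bounds in general: for every small $\epsilon>0$, it is undecidable whether $\eta(F)\le 1+\epsilon$ or $\eta(F)\ge(1-\epsilon)/F$, even for $F\le\epsilon$ and an alphabet that depends only on $\epsilon$. We also determine which numbers occur as values of communication for rational sources and budgets. They are zero and the lower semicomputable reals that are at least one. Finally, the front need not be piecewise linear. Every strictly convex rational polynomial arc with slope below $-1$ appears, after translation and scaling, in the front of some source. These results follow from an exact embedding of bi-objective weighted automata into Markov sources.
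\end{abstract}

\section{Introduction}
A sensor with a limited energy supply can report only a small part of what it observes. Goal-oriented semantic communication proposes to choose this part by its effect on the task at the receiver~\cite{kountouris}. A designer then needs to know the rate at which transmissions can be exchanged for performance. This rate decides whether a budget should be raised, and which of several sensors should receive a spare transmission.

Luo, Li, and Pappas~\cite{LLP} formalized this rate for remote estimation of a finite Markov source. They defined the \emph{value of communication} as the absolute slope of the Pareto front between transmission frequency and estimation cost. They asked what the front looks like, whether its slope has an explicit expression, and whether it can be computed exactly. Their answers come from a bi-objective Markov decision process (MDP): a piecewise linear front, slopes given by a list of Lagrange multipliers, and an algorithm, SPLIT, that finds the list.

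The receiver in~\cite{LLP} is defined by the MAP rule, and its posterior is evaluated by propagating the last received state through the transition matrix. This evaluation is exact when the transmission times do not depend on the source. A goal-oriented sensor, however, looks at the source before it decides, so its silence is also an observation. The exact posterior therefore depends on the communication policy. Under Hamming distortion, the receiver that uses it is the best possible one, and the resulting front is the fundamental limit of the link. \emph{What is the value of communication on this front, and can it be computed?}

We answer this question for Hamming distortion and a lossless channel. We make no claim about the MDP obtained by fixing a receiver that ignores silence.

\subsection{Main Contributions}
Let $\eta(F)$ be the value of communication at budget $F>0$. Convexity and an elementary converse give $1\le\eta(F)\le1/F$ whenever the optimal error is positive. Our contributions are the following.

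\subsubsection{Optimal Inapproximability}
No algorithm can tell the two ends of this range apart. For every rational $\epsilon\in(0,1/3]$, it is undecidable whether $\eta(F)\le1+\epsilon$ or $\eta(F)\ge(1-\epsilon)/F$, for $F\le\epsilon$ and sources on an alphabet that depends only on $\epsilon$ (Theorem~\ref{thm:gap}). In particular, no algorithm approximates $\eta$ within a constant factor on all sources, although the front itself can be computed to any precision.

\subsubsection{Exact Characterization of the Possible Values}
For rational sources and budgets, the values of communication are exactly zero and the lower semicomputable reals in $[1,\infty)$ (Theorem~\ref{thm:values}). Thus a single finite source can have a value of communication whose digits no program can produce.

\subsubsection{Curved Pareto Fronts}
Every strictly convex rational polynomial arc with slope below $-1$ occurs in some front, up to translation and scaling (Theorem~\ref{thm:arc}). A finite source can therefore have a continuum of extreme operating points.

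\subsubsection{An Embedding Theorem}
The common tool is a construction that turns a weighted automaton with two objectives into a Markov source (Theorem~\ref{thm:embed}). Over a prescribed range of multipliers, the optimal Lagrangian cost of the source equals that of the automaton, up to an affine term and a positive factor.

\subsection{Organization of the Paper}
Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:form} give the model and the problem. Section~\ref{sec:pareto} states the main results and derives them from the embedding theorem, which is proved in Section~\ref{sec:embed}. Section~\ref{sec:end} concludes. The Appendix proves the elementary properties of the front.

\section{Literature Overview}\label{sec:lit}
\subsection{Remote Estimation and Pareto Fronts}
When the receiver is fixed, the sensor faces an MDP. This is the setting of~\cite{LLP} and of the structural results in~\cite{LProle}. Exact computation of fronts for average-cost multi-objective MDPs is studied further in~\cite{LPexact}.

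Joint optimization of the sensor and the receiver is well understood under symmetry and unimodality assumptions, which lead to threshold policies~\cite{hajek,lipsa,nayyar}. For integer-valued autoregressive sources of this kind, Chakravorty and Mahajan~\cite{CM} obtained an explicit piecewise linear tradeoff.

For general finite sources, Talli \emph{et al.}~\cite{talli} gave a locally optimal alternating algorithm and an exponential-time algorithm that approximates the optimal discounted cost. They also described the zero-error policy that stays silent in the most likely state, which we use in Proposition~\ref{prop:basic}. The benefit of silence is studied for other sources in~\cite{aggarwal,LEP}. These works do not address the computability of the slope, or the possible shapes of the front of a general finite source.

\subsection{Computability in Control and Information Theory}
Undecidability for partially observed MDPs is usually derived from probabilistic automata~\cite{madani}. Closest to our setting are models that forget their past. For ergodic blind models, the long-run value can be approximated although the exact problem is undecidable~\cite{CLSZ}. Approximation in models that occasionally reveal their state is studied in~\cite{asadi}. Probabilistic automata also give finite-state channels whose capacity cannot be approximated~\cite{elkouss}.

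These reductions choose the controlled transitions and the rewards, or the channel law, freely. In our problem the source is uncontrolled, the cost is fixed, and the sensor may reveal the entire state at any time. Moreover, undecidability of an exact threshold says nothing about approximating a slope.

Several ideas below are classical. A computable function can have a noncomputable derivative~\cite{myhill}. Weighted automata can evaluate polynomials in letter counts, which links them to Hilbert's tenth problem~\cite{salomaa}, and they can evaluate polynomials of a binary expansion~\cite{culik}. Theorem~\ref{thm:values} is analogous in form to the characterization of the entropies of multidimensional shifts of finite type~\cite{hochman}. The new step is the exact realization of such automata by a remote estimation problem.

\section{Communication Model}\label{sec:model}
\subsection{System Model}
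The source $\{X_t\}_{t\ge1}$ is a stationary irreducible Markov chain on a finite alphabet $\mathcal X$, with transition matrix $\Gamma$ and stationary distribution $\mu$. We call it \emph{rational} if $\Gamma$ has rational entries. In slot $t$, the sensor observes $X_t$ and chooses $U_t\in\{0,1\}$. The receiver observes $Y_t=X_t$ if $U_t=1$, and the empty symbol $Y_t=\mathcal E$ otherwise. This is the link of~\cite{LLP} with packet drop probability zero.

\subsection{Decision Rules}
A policy $\pi$ selects $U_t$ from $(X_{1:t},U_{1:t-1})$, possibly using private randomness. The receiver knows $\pi$ and outputs
\begin{equation}
 \hat X_t\in\arg\max_{x\in\mathcal X}\ \Pr{}^{\pi}(X_t=x\mid Y_{1:t}).\label{eq:map}
\end{equation}
The conditioning includes the slots in which $Y_s=\mathcal E$.

\subsection{Two Competing Objectives}
The transmission frequency and the estimation cost are
\begin{align*}
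 F(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr{}^\pi(U_t=1),\\
 \J(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr{}^\pi(\hat X_t\ne X_t).
\end{align*}
Rule~\eqref{eq:map} minimizes the error probability in every slot. Hence an upper bound on $\J(\pi)$ may be proved with any convenient receiver.

\section{Problem Formulations}\label{sec:form}
\subsection{Pareto Formulation}
For $F>0$, let
\[
 \phi(F)=\inf\{\J(\pi):F(\pi)\le F\}.
\]
The strictly decreasing part of $\phi$ is the Pareto front.

\begin{definition}[\cite{LLP}]
The \emph{value of communication} at budget $F$ is
\[
 \eta(F)=\lim_{\delta\to0^+}\frac{\phi(F)-\phi(F+\delta)}{\delta}.
\]
\end{definition}

\begin{definition}
A real number is \emph{lower semicomputable} if it is the supremum of the rationals printed by some program. It is \emph{computable} if a program can approximate it to any requested precision.
\end{definition}

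\subsection{Lagrangian Formulation}
For a multiplier $\lambda>0$, let
\[
 \Lag^\lambda=\inf_\pi\{\J(\pi)+\lambda F(\pi)\}=\inf_{F>0}\{\phi(F)+\lambda F\}.
\]
Put $\bar\beta=1-\sum_x\mu(x)\max_y\Gamma_{x,y}$.

\begin{proposition}\label{prop:basic}
Every source has the following properties.
\begin{enumerate}
\item[i)] $\phi$ is convex and nonincreasing. One algorithm computes $\phi(F)$ to any precision from rational $\Gamma$ and $F>0$.
\item[ii)] If $F\ge\bar\beta$, then $\phi(F)=\eta(F)=0$. If $0<F<\bar\beta$, then $\phi(F)>0$ and
\begin{equation}
 1\le\eta(F)\le1/F.\label{eq:trivial}
\end{equation}
\item[iii)] For rational $\Gamma$ and $F$, the number $\eta(F)$ is lower semicomputable. It is computable if $\phi$ is differentiable at $F$.
\item[iv)] If $\Lag^\lambda$ has derivative $F>0$ at $\lambda$, then $\phi(F)=\Lag^\lambda-\lambda F$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
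See the Appendix.
\end{IEEEproof}

\section{Pareto Analysis under Exact MAP Estimation}\label{sec:pareto}
\subsection{Overview of the Main Results}
The first theorem shows that~\eqref{eq:trivial} is essentially all that an algorithm can guarantee.

\begin{theorem}\label{thm:gap}
For every rational $\epsilon\in(0,1/3]$, there is a finite alphabet $\mathcal X$ for which no algorithm solves the following problem. The input is a rational, irreducible, aperiodic source on $\mathcal X$ and a rational budget $F\in(0,\epsilon]$, with the promise that
\[
 1\le\eta(F)\le1+\epsilon\qquad\text{or}\qquad\eta(F)\ge\frac{1-\epsilon}{F}.
\]
The task is to decide which case holds.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof12}.
\end{IEEEproof}

The second theorem identifies the numbers that can occur.

\begin{theorem}\label{thm:values}
A real number $x$ equals $\eta(F)$ for some rational source and rational $F>0$ if and only if $x=0$, or $x\ge1$ and $x$ is lower semicomputable. The source can be chosen aperiodic.
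\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof12}.
\end{IEEEproof}

The third theorem concerns the shape of the front.

\begin{theorem}\label{thm:arc}
Let $h$ be a polynomial with rational coefficients that is strictly convex on $[0,1]$ and satisfies $h'(1)<-1$. There are a rational, irreducible, aperiodic source and rationals $F_0>0$, $\sigma>0$, and $\J_0$ such that
\[
 \phi(F_0+\sigma x)=\J_0+\sigma h(x),\qquad 0\le x\le1.
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof3}.
\end{IEEEproof}

All three rest on one construction. Write $[k]=\{1,\dots,k\}$.

\begin{definition}\label{def:aut}
An \emph{automaton} with $k$ letters consists of the following rational data on a finite state set: a probability row vector $\alpha$, a nonnegative matrix $W_0$ with row sums at most $1/2$, nonnegative matrices $W_1,\dots,W_k$ with row sums at most $1$, and column vectors $f,g$ of arbitrary sign. For $\tau\in(0,1/2)$ and $w\in[k]^{\mathbb N}$, let
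\begin{equation}
 f[w]=\sum_{t\ge0}\alpha\,(W_0+\tau W_{w_1})\cdots(W_0+\tau W_{w_t})\,f,\label{eq:series}
\end{equation}
and define $g[w]$ in the same way.
\end{definition}

These series converge uniformly, so they are continuous on the compact space $[k]^{\mathbb N}$. The case $W_0=0$ includes every bi-objective MDP with $k$ actions, state-dependent costs, no observations, and discount factor $\tau$.

\begin{theorem}\label{thm:embed}
Fix integers $k\ge1$ and $L\ge2$ and a rational $\lambda_0\in(1,2)$. There is a rational $\tau\in(0,1/2)$ with the following property. From any automaton with $k$ letters, one can compute a rational, irreducible, aperiodic source and rationals $F_0$, $\J_0$, and $\sigma>0$ such that
\begin{equation}
 \Lag^\lambda=\J_0+\lambda F_0+\sigma\min_{w\in[k]^{\mathbb N}}\big(g[w]+\lambda f[w]\big)\label{eq:embed}
\end{equation}
for all $\lambda\in[\lambda_0,L]$. The source alphabet does not depend on $f$ or $g$. Wherever $\Lag^\lambda$ is differentiable in $(\lambda_0,L)$, its derivative lies in $[1/(L+5),\,1/L]$.
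\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:embed}.
\end{IEEEproof}

\subsection{Implications of the Main Results}
First, there is no general expression for $\eta$ that can be evaluated by an algorithm. Chaitin's halting probability $\Omega$ is lower semicomputable and not computable~\cite{chaitin}. By Theorem~\ref{thm:values}, some rational source has value of communication exactly $1+\Omega$ at a rational budget.

Second, an accurate plot of the front does not certify its slope. Finite differences converge to $\eta(F)$, but no step size computable from $(\Gamma,F)$ guarantees even a constant-factor estimate. The reason is visible in~\eqref{eq:series}. A long word changes both objectives by exponentially small amounts, which keeps the front computable. The slope is the ratio of the two changes, in which the small factor cancels. By Proposition~\ref{prop:basic}, noncomputable values at rational budgets occur only at corner points.

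Third, the front cannot in general be stored as a finite table of policies. For $h(x)=x^2-4x$, Theorem~\ref{thm:arc} gives
\[
 \eta(F_0+\sigma x)=4-2x,\qquad 0\le x<1.
\]
Given $n$ operating points, some open subinterval of $[F_0,F_0+\sigma]$ of length $\sigma/(n+1)$ contains none of their frequencies. By convexity, all $n$ points lie on or above the line through the chord over that subinterval. At its midpoint, time-sharing among them therefore loses at least $\sigma/(4(n+1)^2)$.

\subsection{Proof of Theorems~\ref{thm:gap} and~\ref{thm:values}}\label{sec:proof12}
We use the Davis--Putnam--Robinson--Matiyasevich theorem.

\begin{proposition}[\cite{davis}]\label{prop:dprm}
For every recursively enumerable set $S\subseteq\mathbb N_0^n$, there is an integer polynomial $\Psi$ such that $v\in S$ if and only if $\Psi(v,z)=0$ for some tuple $z$ of nonnegative integers.
\end{proposition}

Fix rationals $1<x_-<x_+$ and an integer $L>x_+$. For the program with index $u$, let $x_u$ be the supremum of the rationals that it prints, clipped to $[x_-,x_+]$. If it prints nothing, then $x_u=x_-$.

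\begin{lemma}\label{lem:slope}
From $u$, one can compute a rational, irreducible, aperiodic source and a rational $F_0\in[1/(L+5),1/L]$ such that $\eta(F_0)=x_u$. The alphabet does not depend on $u$.
\end{lemma}
\begin{IEEEproof}
\textit{Part (i): Two polynomials.} The set of triples $(u,y_1,y_2)$ with $y_1/(y_2+1)<x_u$ is recursively enumerable. Let $\Psi(u,y)$, with $y=(y_1,\dots,y_d)$, represent it as in Proposition~\ref{prop:dprm}. Put
\[
 \tilde f(y)=y_2+1,\qquad \tilde g(y)=-y_1\big(1-\Psi(u,y)^2\big).
\]
For $\lambda>0$, the inequality $\tilde g(y)+\lambda\tilde f(y)<0$ holds exactly when $\Psi(u,y)=0$ and $\lambda<y_1/(y_2+1)$. It therefore has a solution $y\in\mathbb N_0^d$ if and only if $\lambda<x_u$.

\textit{Part (ii): The automaton.} Let $v(y)$ be the row vector of all monomials in $y$ of degree at most $2\deg\Psi+1$. By the binomial theorem, increasing $y_a$ by one multiplies $v(y)$ on the right by a nonnegative integer matrix $T_a$. Let $\Delta$ be the largest row sum of $T_1,\dots,T_d$.

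The automaton has $k=d+1$ letters, and its states are two copies of the set of monomials. Let $\alpha=v(0)$ on the first copy, and let $W_0=0$. For $a\le d$, let $W_a=T_a/\Delta$ on the first copy. Let $W_k$ map the first copy identically onto the second. All rows belonging to the second copy are zero. The vectors $f$ and $g$ vanish on the first copy, and on the second they list the coefficients of $\tilde f$ and $\tilde g$. Only $g$ depends on $u$.

If the letter $k$ does not occur in $w$, then $f[w]=g[w]=0$. If it first occurs in position $n+1$, after a prefix with letter counts $y$, then
\[
 (f[w],g[w])=\tau(\tau/\Delta)^n\,\big(\tilde f(y),\tilde g(y)\big).
\]
Apply Theorem~\ref{thm:embed} with $\lambda_0<\min\{x_-,2\}$. We obtain
\begin{align}
 \Lag^\lambda&=\J_0+\lambda F_0,\qquad x_u\le\lambda\le L,\label{eq:flat}\\
 \Lag^\lambda&<\J_0+\lambda F_0,\qquad \lambda_0\le\lambda<x_u.\label{eq:below}
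\end{align}

\textit{Part (iii): The slope.} By~\eqref{eq:flat}, the derivative of $\Lag^\lambda$ on $(x_u,L)$ is $F_0$. Hence $F_0\in[1/(L+5),1/L]$, and $\phi(F_0)=\J_0$ by Proposition~\ref{prop:basic}. Taking $\lambda=x_u$ in~\eqref{eq:flat} gives
\begin{equation}
 \phi(F_0)-\phi(F)\le x_u(F-F_0)\quad\text{for all }F>0,\label{eq:support}
\end{equation}
so $\eta(F_0)\le x_u$. For $\lambda\in[\lambda_0,x_u)$, inequality~\eqref{eq:below} gives an $F$ with $\phi(F_0)-\phi(F)>\lambda(F-F_0)$. Comparison with~\eqref{eq:support} forces $F>F_0$. Convexity then yields $\eta(F_0)>\lambda$. Hence $\eta(F_0)=x_u$.
\end{IEEEproof}

To prove Theorem~\ref{thm:gap}, choose an integer $K\ge6/\epsilon$ and set $x_-=1+\epsilon$, $x_+=K$, and $L=K+1$. Given a Turing machine, let $u$ be the program that simulates it and prints $K$ if it halts. Lemma~\ref{lem:slope} produces an instance with $1/(K+6)\le F_0\le\epsilon$. If the machine does not halt, then $\eta(F_0)=1+\epsilon$. If it halts, then
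\[
 \eta(F_0)=K\ge\frac{K}{K+6}\cdot\frac1{F_0}\ge\frac{1-\epsilon}{F_0}.
\]
An algorithm separating the two cases would solve the halting problem.

In Theorem~\ref{thm:values}, necessity follows from Proposition~\ref{prop:basic}. Lemma~\ref{lem:slope} realizes every lower semicomputable $x>1$. For independent fair bits, $\bar\beta=1/2$ and $\phi\le1/2$. Convexity and~\eqref{eq:trivial} then give $\phi(F)=\max\{1/2-F,0\}$, which realizes the values $1$ and $0$. This completes both proofs.

\subsection{Proof of Theorem~\ref{thm:arc}}\label{sec:proof3}
The constant term of $h$ can be absorbed into $\J_0$, so let $h(x)=\sum_{j=1}^d h_jx^j$. Take $k=2$, $\lambda_0<\min\{2,-h'(1)\}$, and $L>-h'(0)$. Let $\tau$ be given by Theorem~\ref{thm:embed}. Associate with a word $w$ the number
\[
 x(w)=\sum_{t\ge1}2^{-t}\,\ind{w_t=1},
\]
which takes every value in $[0,1]$.

On the states $0,\dots,d$, put $W_0=\operatorname{diag}(0,2^{-1},\dots,2^{-d})$ and $W_2=0$. Let
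\[
 W_1(j,i)=2^{-j}\binom ji\tau^{j-i-1},\qquad 0\le i<j\le d,
\]
with all other entries zero. Let $y_j(w)$ be the series~\eqref{eq:series} started in state $j$, with payoff one in state $0$ and zero elsewhere. Write $w^+=(w_2,w_3,\dots)$. Then $y_0=1$ and, for $j\ge1$,
\begin{align*}
 y_j(w)={}&2^{-j}y_j(w^+)\\
 &+\ind{w_1=1}\,2^{-j}\sum_{i<j}\binom ji\tau^{j-i}y_i(w^+).
\end{align*}
This recursion is a contraction, so it has a unique bounded solution. Since $2x(w)=\ind{w_1=1}+x(w^+)$, that solution is $y_j(w)=\tau^jx(w)^j$.

Take $d$ disjoint copies of this automaton, and give initial weight $1/d$ to state $j$ of copy $j$. In state $0$ of copy $j$, set $g=d\tau^{-j}h_j$ and $f=d\tau^{-1}\ind{j=1}$. All other payoffs are zero. Then $f[w]=x(w)$ and $g[w]=h(x(w))$, and Theorem~\ref{thm:embed} gives
\[
 \Lag^\lambda=\J_0+\lambda F_0+\sigma\min_{0\le x\le1}\big(h(x)+\lambda x\big).
\]
Each $x\in[0,1]$ is the unique minimizer for $\lambda=-h'(x)\in(\lambda_0,L)$. At this multiplier, $\Lag^\lambda$ is differentiable with derivative $F_0+\sigma x$, which is positive by Theorem~\ref{thm:embed}. Proposition~\ref{prop:basic}(iv) completes the proof.

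\section{Embedding an Automaton in a Source}\label{sec:embed}
This section proves Theorem~\ref{thm:embed}.

\subsection{Construction Overview}
The source runs in rounds. An \emph{open} round is deterministic once it starts, so one correct guess or one packet removes all its errors. A \emph{masked} round carries fresh noise in every slot, so a packet removes little more than one error. Masked rounds hold the automaton state. Three mechanisms are combined.

\begin{itemize}
\item \emph{Selection by silence.} The source draws letters at random. A letter $a$ is usually followed by an open round $B_a$. If the receiver is about to guess something else, a packet will probably be needed, and sending it one round early saves an error. Silence therefore retains only the paths whose letters agree with the guesses. In this way, the receiver selects the word that the automaton reads.
\item \emph{A hidden label.} A packet reveals the automaton state, which could create a new optimization problem of unknown value. To prevent this, the source carries a random label $i$. A receiver that knows $i$ does best by guessing an open round $C_i$. A receiver that does not know $i$ does best by guessing letters.
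\item \emph{A barrier.} Every restart is preceded by an open round that is hard to guess. It tells the receiver when the automaton begins.
\end{itemize}

\subsection{The Source}
Set
\begin{gather*}
 \kappa=\frac{\lambda_0-1}{2},\quad \gamma=\frac{\kappa}{36L},\quad \rho=\frac{\gamma}{4kL},\quad\theta=\frac1{2L},\\
 \tau=\rho\theta,\quad \rho_0=1-k\rho,\quad\theta_0=\frac1{2\rho_0},\quad\chi=\frac{\rho\kappa}{4},\\
 N=\Big\lceil\frac{2L}{\theta\chi}\Big\rceil,\quad \zeta=\frac LN,\quad\omega=1+\frac{L-1}{N}.
\end{gather*}
Then $\rho_0\ge3/4$, $\theta\le1/4$, $1/2\le\theta_0\le2/3$, $N\ge L+5$, and
\begin{equation}
 \zeta\le\theta\chi/2,\qquad 7\zeta\le\chi\le\gamma/4.\label{eq:small}
\end{equation}

Add to the automaton an absorbing state with zero payoffs, and call the enlarged state set $Q$. By sending the missing mass to this state, complete $2W_0,W_1,\dots,W_k$ to stochastic matrices $A_0,A_1,\dots,A_k$. Replacing $W_0+\tau W_a$ by $A_0/2+\tau A_a$ leaves~\eqref{eq:series} unchanged. Define two vectors on $Q$ by
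\begin{equation}
 \hat p=2\gamma\one-\frac{\varepsilon g}{\omega},\qquad
 p=2\gamma\one+\frac{\varepsilon g}{\omega}+\frac{\varepsilon f}{1-1/N}.\label{eq:p}
\end{equation}
Here $\one$ is the all-ones vector, and the rational $\varepsilon>0$ is small enough that all entries lie in $[\gamma,3\gamma]$.

The rounds form a Markov chain $\{Z_n\}$ with kernel $P$. Its open states are
\[
 \cB=\{B_a\}_{a\in[k]},\quad\cC=\{C_i\}_{i\in[N]},\quad\cD=\{D_i\}_{i\in[N]}.
\]
The set $\cD$ is the barrier. The masked states are $E_i$, for $i\in[N]$, and the \emph{live} states $(i,q,b)\in[N]\times Q\times\{0,\dots,k\}$.

To \emph{enter} $(i,q)$ means to move to $(i,q,0)$ with probability $\rho_0$ and to each $(i,q,a)$, $a\in[k]$, with probability $\rho$. To \emph{reset} means to move to a uniformly chosen state of $\cD$. Table~\ref{tab:P} defines $P$. We discard the states that cannot be reached from $\cD$. The remaining set does not depend on $f$ or $g$.

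\begin{table}[t]
\caption{Transitions between rounds}\label{tab:P}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|l|}
\hline
\textbf{State}&\textbf{Probability}&\textbf{Next state}\\\hline
$(i,q,0)$&$p(q)$&$C_i$\\
&$\hat p(q)$&$E_i$\\
&$\theta_0$&enter $(i,q')$, $q'\sim A_0(q,\cdot)$\\
&remainder&reset\\\hline
$(i,q,a)$, $a\in[k]$&$1-\theta$&$B_a$\\
&$\theta$&enter $(i,q')$, $q'\sim A_a(q,\cdot)$\\\hline
$E_i$&$1$&$C_i$\\\hline
$B_a$, $C_i$&$1$&reset\\\hline
$D_j$&$\theta$&$B_1$\\
&$\theta$&enter $(i,q)$, $i$ uniform, $q\sim\alpha$\\
&$1-2\theta$&reset\\\hline
\end{tabular}
\end{table}

A barrier round lasts $L+1$ slots, and every other round lasts $L$ slots. In slot $j$ of a round in state $z$, the source symbol is $(z,j,\xi)$. Here $\xi=0$ if $z$ is open, and $\xi$ is a fresh uniform element of $[N]$ if $z$ is masked. This defines a rational Markov source. It is irreducible because every state leads to a reset. It is aperiodic because it has cycles of the coprime lengths $L+1$ and $2L+1$.

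Fix $\lambda\in[\lambda_0,L]$, and put
\[
 \ell=\lambda-\omega,\quad\hat\lambda=\lambda-\frac\lambda N,\quad\hat\ell=\ell-\frac\lambda N,\quad r=\hat\lambda p+\hat\ell\hat p.
\]
Since $\lambda/N\le\zeta\le\kappa/2$ and $1\le\omega\le1+\zeta$,
\begin{equation}
 \hat\lambda\ge1,\qquad\kappa\le\hat\ell\le\ell\le\lambda-1,\qquad 0\le r\le\kappa/6.\label{eq:ranges}
\end{equation}
Inequalities involving vectors are entrywise.

The \emph{cost} of a round is its number of errors plus $\lambda$ times its number of transmissions. One transmission in the first slot gives expected cost
\[
 c(z)=\begin{cases}\lambda,&z\text{ open},\\ \lambda+(L-1)(1-1/N)=L+\ell,&z\text{ masked}.\end{cases}
\]
Let $\nu$ be the stationary distribution of $P$, and let $\bar L=L+\nu(\cD)$ be the mean length of a round.

\subsection{A Converse for All Policies}
A \emph{plan} is an infinite word $w$ over $\cB\cup\cC\cup\cD\cup\{\bot\}$. It lists the guesses for the coming rounds if no packet arrives. The symbol $\bot$ stands for an attempt to guess the noise. As before, $w^+$ is $w$ without its first symbol.

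Given a function $R$ of a round state and a plan, define the \emph{saving} $S(y,w)$ by
\begin{equation}
 S(y,w)=\begin{cases}
 [\ell-R(y,w^+)]_++\zeta\,\ind{w_1=\bot},&y\text{ masked},\\
 (\lambda-R(y,w^+))\,\ind{w_1=y},&y\in\cB\cup\cC,\\
 \lambda\,\ind{w_1=y},&y\in\cD,
 \end{cases}\label{eq:S}
\end{equation}
where $[x]_+=\max\{x,0\}$. One may read $R(z,w)$ as the loss from following $w$ after a round in state $z$, instead of the best plan for $z$.

\begin{lemma}\label{lem:converse}
Let $R\ge0$ be bounded and measurable, with $R\le\lambda$ on $\cB\cup\cC$. Suppose that a function $m$ satisfies
\begin{equation}
 \sum_yP(z,y)S(y,w)\le m(z)-R(z,w)\label{eq:cert}
\end{equation}
for all $z$ and $w$. Then
\begin{equation}
 \Lag^\lambda\ge\frac1{\bar L}\sum_z\nu(z)\big(c(z)-m(z)\big).\label{eq:lb}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a policy and its receiver rule, and condition on the private randomness of the sensor. Both rules are now deterministic. Let $\mathcal F_n$ be the source history up to the end of round $n$, and let $K_n$ be the cost of that round.

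At the end of round $n$, list the estimates that the receiver would produce in all later slots if no further packet arrived. Cut this list into blocks of length $L$. In block $t$, choose a position $j\in[L]$ uniformly, independently across blocks. Set $V_t=y$ if the estimate in that position is $(y,j,0)$ with $y$ open, and set $V_t=\bot$ otherwise. This gives a random plan $V$. Define
\[
 \Phi_n=\E_V[R(Z_n,V)],\qquad \bar R(y)=\E_V[R(y,V^+)],
\]
and $a_y=\Pr_V(V_1=y)$. Always $\Phi_{n+1}\ge0$. If $Z_{n+1}=y\notin\cD$ and round $n+1$ has no transmission, then $\Phi_{n+1}=\bar R(y)$. We claim that
\begin{equation}
 \E[K_{n+1}+\Phi_{n+1}\mid\mathcal F_n,Z_{n+1}=y]\ge c(y)-\E_V[S(y,V)].\label{eq:round}
\end{equation}

\textit{Case (i): $y\in\cB\cup\cC$.} With a transmission, $K_{n+1}\ge\lambda$. Without one,
\[
 K_{n+1}+\Phi_{n+1}=L(1-a_y)+\bar R(y).
\]
Since $L\ge\lambda$ and $0\le\bar R(y)\le\lambda$, both quantities are at least $\lambda-a_y(\lambda-\bar R(y))$. This is the right side of~\eqref{eq:round}, because $V_1$ and $V^+$ are independent.

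\textit{Case (ii): $y\in\cD$.} Counting errors in the first $L$ slots gives
\[
 K_{n+1}\ge\min\{\lambda,L(1-a_y)\}\ge\lambda(1-a_y),
\]
as required.

\textit{Case (iii): $y$ is masked.} Let $s$ be the conditional probability that the round contains a transmission. We bound the expected number of silent slots with a correct estimate.

Before the first transmission, the estimates come from the first block. At most $La_\bot$ of these are masked symbols, and each matches the source with probability at most $1/N$. They contribute at most $\zeta a_\bot$.

For slot $j\ge2$, the past determines both the estimate used under silence and whether the round has already had a transmission. The noise in slot $j$ is fresh. Hence the slots after the first transmission contribute at most $s(L-1)/N$.

Each transmission costs $\lambda>1$ and removes at most one error in its own slot. The left side of~\eqref{eq:round} is therefore at least
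\begin{align*}
 &L+s(\lambda-1)-s\frac{L-1}N-\zeta a_\bot+(1-s)\bar R(y)\\
 &\qquad\ge L+\min\{\ell,\bar R(y)\}-\zeta a_\bot\\
 &\qquad=c(y)-[\ell-\bar R(y)]_+-\zeta a_\bot.
\end{align*}
Jensen's inequality for $[\,\cdot\,]_+$ now gives~\eqref{eq:round}.

Averaging~\eqref{eq:round} over $y$ and using~\eqref{eq:cert}, we obtain
\begin{equation}
 \E[K_{n+1}+\Phi_{n+1}\mid\mathcal F_n]\ge\Phi_n+(Pc-m)(Z_n).\label{eq:drift}
\end{equation}
Sum this up to the round containing slot $T$, whose index is a bounded stopping time, and divide by $T$. The potential $\Phi_n$ and the cost of an incomplete round are bounded. The ergodic theorem, bounded convergence, and $\nu P=\nu$ yield~\eqref{eq:lb}.
\end{IEEEproof}

\subsection{An Explicit Solution}
We now construct $R$ and $m$. Call a plan symbol \emph{weak} if it lies in $\cD\cup\{\bot\}$, and put
\[
 e(w)=\zeta\sum_{t=1}^3\ind{w_t\text{ is weak}}.
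\]
Let $M(B_a)=A_0/2+\tau A_a$, and let $M(v)=A_0/2$ for every symbol $v\notin\cB$. Write
\[
 M_t(w)=M(w_1)\cdots M(w_{t-1}),\quad w^{(t)}=(w_t,w_{t+1},\dots).
\]
All rows of $M_t(w)$ have the same sum $s_t$, where $s_1=1$ and $s_t/2\le s_{t+1}\le2s_t/3$. Consequently $\sum_ts_t\le3$, and for every set $I\subseteq\mathbb N$,
\begin{equation}
 \sum_{t\ge1}s_t\,\big|I\cap\{t,t+1,t+2\}\big|\le7\sum_{t\in I}s_t.\label{eq:shift}
\end{equation}

For each label $i$, define the following vectors on $Q$:
\begin{align*}
 r_i(w)&=\hat\lambda p\,\ind{w_1\ne C_i}+\hat\ell\hat p\,\ind{w_2\ne C_i},\\
 \psi_i(w)&=\rho_0r_i(w)-\big(\rho\ell\,\ind{w_1\in\cB}+e(w)\big)\one,\\
 G_i(w)&=\sum_{t\ge1}M_t(w)\,\psi_i(w^{(t)}).
\end{align*}
Thus $G_i(w)=\psi_i(w)+M(w_1)G_i(w^+)$. Also put
\[
 \bar G(w)=\frac1N\sum_{i=1}^N\alpha G_i(w),\qquad G^*=\min_{w\in\cB^{\mathbb N}}\bar G(w).
\]
By compactness, the minimum is attained at some $w^*\in\cB^{\mathbb N}$. The next lemma expresses the role of the hidden label.

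\begin{lemma}\label{lem:G}
We have $G_i(C_iC_i\cdots)=0$. For every plan $w$,
\begin{align}
 \chi\sum_{t:\,w_t\ne C_i}s_t&\le G_i(w)\le\kappa/2,\label{eq:informed}\\
 \chi\sum_{t:\,w_t\notin\cB}s_t&\le\bar G(w)-G^*.\label{eq:uninformed}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first claim is immediate. The upper bound in~\eqref{eq:informed} follows from $\psi_i\le r\le\kappa/6$.

For the lower bound, note that $\rho_0r_i(w)\ge(3\gamma/4)\ind{w_1\ne C_i}$ and $\rho\ell\le\gamma/4$. Symbols in $\cB$ and weak symbols differ from $C_i$. By~\eqref{eq:shift},
\[
 G_i(w)\ge\Big(\frac{3\gamma}4-\frac\gamma4-7\zeta\Big)\sum_{t:\,w_t\ne C_i}s_t,
\]
and~\eqref{eq:small} gives~\eqref{eq:informed}.

To prove~\eqref{eq:uninformed}, define
\[
 H(w)=\sum_{t\ge1}M_t(w)\big(\rho_0r-\rho\ell\,\ind{w_t\in\cB}\one\big).
\]
Then $H\le\kappa/2$, and $\bar G=\alpha H$ on $\cB^{\mathbb N}$. A symbol in $\cC$ matches only one label, so
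\[
 \frac1N\sum_ir_i(w)\ge r-\zeta\big(\ind{w_1\in\cC}+\ind{w_2\in\cC}\big)\one.
\]
Combining this correction with $e(w)$ and applying~\eqref{eq:shift},
\begin{equation}
 \bar G(w)\ge\alpha H(w)-7\zeta\sum_{t:\,w_t\notin\cB}s_t.\label{eq:GH}
\end{equation}

Let $v$ be obtained from $w$ by replacing every symbol outside $\cB$ with $B_1$. Then
\begin{align*}
 H(w)-H(v)={}&M(w_1)\big(H(w^+)-H(v^+)\big)\\
 &+\ind{w_1\notin\cB}\big(\rho\ell\one-\tau A_1H(v^+)\big).
\end{align*}
The last bracket is at least $\rho\kappa/2=2\chi$. Iterating this identity gives
\[
 \alpha H(w)\ge\alpha H(v)+2\chi\sum_{t:\,w_t\notin\cB}s_t.
\]
Since $\alpha H(v)\ge G^*$ and $7\zeta\le\chi$, inequality~\eqref{eq:GH} yields~\eqref{eq:uninformed}.
\end{IEEEproof}

Define $m$ and $R$ as follows. For $z\in\cB\cup\cC$,
\[
 m(z)=\lambda/N,\qquad R(z,w)=(\lambda/N)\,\ind{w_1\notin\cD}.
\]
For $z=E_i$,
\[
 m(z)=\lambda,\qquad R(z,w)=\lambda-S(C_i,w).
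\]
For $z=(i,q,0)$, let $m(z)=r(q)+\ell/2$ and
\begin{equation}
 R(z,w)=r_i(w)(q)+\theta_0\big(A_0G_i(w^+)\big)(q)-e(w).\label{eq:R0}
\end{equation}
For $z=(i,q,a)$ with $a\in[k]$, let $m(z)=(1-\theta)\hat\lambda+\theta\rho_0\ell$ and
\begin{align}
 R(z,w)={}&(1-\theta)\hat\lambda\,\ind{w_1\ne B_a}\notag\\
 &+\theta\big(A_aG_i(w^+)\big)(q)-e(w).\label{eq:Ra}
\end{align}
For $z\in\cD$, let $m(z)=\theta(\hat\lambda+\rho_0\ell-G^*)$ and
\begin{equation}
 R(z,w)=\theta\hat\lambda\,\ind{w_1\ne B_1}+\theta\big(\bar G(w^+)-G^*\big)-e(w).\label{eq:RD}
\end{equation}

\begin{lemma}\label{lem:cert}
These functions satisfy the hypotheses of Lemma~\ref{lem:converse}. Equality holds in~\eqref{eq:cert} if $z$ is one of the states $B_a$, $C_i$, $E_i$, or if $w$ contains no weak symbol.
\end{lemma}
\begin{IEEEproof}
The function $R$ is bounded and continuous in $w$. For the states $B_a$, $C_i$, and $E_i$, all claims follow directly from the definitions. It remains to treat live and barrier states.

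\textit{Part (i): Nonnegativity.} In each of~\eqref{eq:R0}--\eqref{eq:RD}, the first term is nonnegative, and it is at least $\zeta$ when $w_1$ is weak. By Lemma~\ref{lem:G}, the second term is at least
\[
 \theta\chi\Big(\ind{w_2\text{ is weak}}+\tfrac12\ind{w_3\text{ is weak}}\Big).
\]
Since $\theta\chi/2\ge\zeta$, the two terms together are at least $e(w)$. Hence $R\ge0$.

\textit{Part (ii): The positive parts in~\eqref{eq:S}.} By~\eqref{eq:ranges} and~\eqref{eq:informed},
\[
 R((i,q,0),w)\le\kappa/6+\kappa/2\le\ell.
\]
If $w_1=B_a$, then $R((i,q,a),w)\le\theta\kappa/2\le\ell$. If $w_1\ne B_a$, then
\[
 R((i,q,a),w)\ge(1-\theta)\hat\lambda-3\zeta\ge\lambda-\tfrac12-4\zeta>\ell.
\]
Thus, upon entering $(i,q)$, only $b=0$ and the letter matching $w_1$ contribute. Write $\rho_a=\rho$ for $a\in[k]$. Substituting~\eqref{eq:R0} and~\eqref{eq:Ra}, and using $\rho_0\theta_0=1/2$, $\rho\theta=\tau$, and $\rho_0+\rho\le1$, we get
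\begin{align}
 &\sum_{b=0}^k\rho_b\big[\ell-R((i,q,b),w)\big]_+\notag\\
 &\qquad\le\rho_0\ell-\big(\psi_i(w)+M(w_1)G_i(w^+)\big)(q)\notag\\
 &\qquad=\rho_0\ell-G_i(w)(q),\label{eq:entry}
\end{align}
with equality if $e(w)=0$.

\textit{Part (iii): Inequality~\eqref{eq:cert}.} The remaining savings are
\begin{align*}
 S(y,w)&=\ind{w_1=y}\Big(\hat\lambda+\frac\lambda N\ind{w_2\in\cD}\Big),\quad y\in\cB\cup\cC,\\
 S(E_i,w)&=\ind{w_2=C_i}\Big(\hat\ell+\frac\lambda N\ind{w_3\in\cD}\Big)\\
 &\quad+\zeta\,\ind{w_1=\bot}.
\end{align*}
A reset has mean saving $(\lambda/N)\ind{w_1\in\cD}$. In every branch of Table~\ref{tab:P}, the terms displayed here or in~\eqref{eq:S} that require a weak symbol add up to at most $e(w)$.

Apply~\eqref{eq:entry} to $w^+$. For $z=(i,q,0)$, the left side of~\eqref{eq:cert} is at most
\[
 r(q)-r_i(w)(q)+\theta_0\big(\rho_0\ell-(A_0G_i(w^+))(q)\big)+e(w).
\]
For $z=(i,q,a)$, it is at most
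\[
 (1-\theta)\hat\lambda\ind{w_1=B_a}+\theta\big(\rho_0\ell-(A_aG_i(w^+))(q)\big)+e(w).
\]
For $z\in\cD$, it is at most
\[
 \theta\hat\lambda\,\ind{w_1=B_1}+\theta\big(\rho_0\ell-\bar G(w^+)\big)+e(w).
\]
Each expression equals $m(z)-R(z,w)$. If $w$ has no weak symbol, every inequality used in~\eqref{eq:entry} and in this part is an equality.
\end{IEEEproof}

\subsection{Achievability}
\begin{lemma}\label{lem:ach}
Equality holds in~\eqref{eq:lb}. It is attained by a policy whose frequency lies in $[1/(L+5),1/L]$.
\end{lemma}
\begin{IEEEproof}
Assign to each round state $z$ the plan
\[
 w^z=\begin{cases}
 C_iC_iC_i\cdots,&z=(i,q,0),\\
 B_aC_iC_i\cdots,&z=(i,q,a),\ a\in[k],\\
 B_1w^*,&z\in\cD,\\
 D_1B_1w^*,&z\in\cB\cup\cC,\\
 C_iD_1B_1w^*,&z=E_i.
 \end{cases}
\]
In every case, $R(z,w^z)=0$.

Consider the following receiver. After a packet that reveals the round state $z$, it follows the known coordinates for the rest of the round, guessing $\xi=1$ if $z$ is masked. It then adopts the plan $w^z$. In a silent round, it outputs the symbols of the open round named by the first entry of its plan, and then deletes that entry.

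The sensor transmits in slot $1$, and afterwards only in first slots of rounds. Suppose that the new round state is $y$ and the current plan is $w$. For open $y$, it transmits if and only if $y\ne w_1$. For masked $y$, it transmits if and only if $R(y,w^+)>\ell$.

The only weak symbol in these plans is $D_1$. It is used only after a packet in a state $B_a$, $C_i$, or $E_i$, and it refers to a round that is then certain to be a barrier round. Every other barrier round triggers a packet. Three facts follow. The receiver always knows the round boundaries. At the end of every barrier round, the plan is $B_1w^*$. At the end of every live round, the plan has no weak symbol.

Let $\Phi_n=R(Z_n,w)$, where $w$ is the plan at the end of round $n$. Given $Z_{n+1}=y$, the expectation of $K_{n+1}+\Phi_{n+1}$ is
\begin{itemize}
\item $c(y)$, if a packet is sent;
\item $L+R(y,w^+)$, in a silent masked round;
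\item $R(y,w^+)$, in a silent open round, and this is zero for $y\in\cD$.
\end{itemize}
In all cases it equals $c(y)-S(y,w)$. By the equality cases of Lemma~\ref{lem:cert}, relation~\eqref{eq:drift} holds with equality.

The system regenerates at the end of each barrier round, so the average error and the average frequency both converge. Their weighted sum is the right side of~\eqref{eq:lb}. Replacing this receiver by~\eqref{eq:map} cannot increase the error, and Lemma~\ref{lem:converse} shows that the policy is optimal.

There is at most one packet per round, so the frequency is at most $1/L$. A live round is followed by another live round with probability at most $2/3$. An excursion that begins in a live state therefore returns to the barrier after at most $3+2$ rounds on average. The mean length of a regeneration cycle is thus at most
\[
 L+1+\theta L+5\theta L=L+4.
\]
Each barrier round causes a packet with probability at least $1-1/N$. Since $N\ge L+5$, the frequency is at least $1/(L+5)$.
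\end{IEEEproof}

\subsection{Completion of the Proof}
By~\eqref{eq:p} and $\hat\ell=\hat\lambda-\omega$,
\[
 r=(4\gamma\hat\lambda-2\gamma\omega)\one+\varepsilon(g+\lambda f).
\]
For every $w\in\cB^{\mathbb N}$, we have $\sum_ts_t=1/(1/2-\tau)$. Identifying $B_a$ with the letter $a$, we obtain
\begin{align*}
 G^*={}&\frac{\rho_0(4\gamma\hat\lambda-2\gamma\omega)-\rho\ell}{1/2-\tau}\\
 &+\varepsilon\rho_0\min_{w\in[k]^{\mathbb N}}\big(g[w]+\lambda f[w]\big).
\end{align*}
Apart from the term $-\theta G^*$ in $m(z)$ for $z\in\cD$, all values $c(z)$ and $m(z)$ are affine in $\lambda$ with known rational coefficients. The source does not depend on $\lambda$, and $\nu$ is rational and computable. Equality in~\eqref{eq:lb} is therefore~\eqref{eq:embed}, with
\[
 \sigma=\varepsilon\rho_0\theta\,\nu(\cD)/\bar L>0.
\]

Finally, let $\pi$ be the policy of Lemma~\ref{lem:ach}. The line $\lambda'\mapsto\J(\pi)+\lambda'F(\pi)$ lies above $\Lag^{\lambda'}$ and touches it at $\lambda$. The derivative at $\lambda$, if it exists, is thus $F(\pi)\in[1/(L+5),1/L]$. This proves Theorem~\ref{thm:embed}.

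\begin{remark}
The proof of Lemma~\ref{lem:converse} never uses the content of a packet. Hence~\eqref{eq:embed} also holds when a packet may carry an arbitrary function of the sensor's history.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
We have studied the Pareto front of a finite Markov source under Hamming distortion, a lossless channel, and exact MAP estimation. The front can be computed to any precision, but it can be strictly convex on an interval, and its absolute slope at a rational budget can be any lower semicomputable real that is at least one. In the worst case, no algorithm can narrow the elementary range $[1,1/F]$. The performance available at a budget and the marginal value of that budget are therefore different kinds of quantities. A general design method can certify the gain from a specified positive increase in the budget, but not the limiting gain per transmission.

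Our sources have large alphabets, which we have not tried to minimize. It remains open how small an alphabet admits a curved front or a noncomputable slope. It is also open whether the same results hold at a fixed positive packet drop probability, or under unbounded error persistence costs.

\appendix
We prove the four parts of Proposition~\ref{prop:basic}.

\textit{Part (i).} A $T$-code is a pair of deterministic sensor and receiver rules for $T$ slots. There are finitely many. On the stationary source, each has an average frequency and an average error. Let $\mathcal K_T$ be the set of points that are coordinatewise at least some convex combination of these pairs, and put
\[
 \phi_T(F)=\min\{J:(F,J)\in\mathcal K_T\},\qquad F\ge0.
\]
This function is convex and nonincreasing, with values in $[0,1]$. For rational data it is computed by a linear program. Using $T$-codes on consecutive blocks in suitable proportions shows that $\phi\le\phi_T$.

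Conversely, fix a policy, its receiver, and a block of $T$ slots. Let $\Xi$ consist of the sensor's randomness and the source history before the block. Given the first state of the block, $\Xi$ is independent of the source within the block. For each state $x$, draw $\Xi_x$ from the conditional law of $\Xi$ given first state $x$.

These draws determine a $T$-code. It transmits in the first slot and, on seeing $x$, both parties imitate the original rules with past $\Xi_x$. The receiver can do so because it can compute the original decision in the first slot. On average over the draws, this code makes at most one more transmission than the original rules on that block, and no more errors.

Averaging over blocks, and using that $\mathcal K_T$ is closed and convex, gives $(F(\pi)+1/T,\J(\pi))\in\mathcal K_T$. Hence $\phi_T(F+1/T)\le\phi(F)$. To the right of $F$, the absolute slope of $\phi_T$ is at most $1/F$. Therefore
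\[
 0\le\phi_T(F)-\phi(F)\le\frac1{TF}.
\]
This proves convexity and computability.

\textit{Part (ii).} Fix a most likely successor of each state. Let the sensor transmit in slot $1$ and whenever $X_t$ differs from the chosen successor of $X_{t-1}$, as in~\cite{talli}. The receiver then always knows the state, and the frequency is $\bar\beta$. So $\phi(F)=0$ for $F\ge\bar\beta$.

Under any policy, the estimate used in a silent slot is determined by the past. It equals $X_t$ with probability at most $1-\bar\beta$. Otherwise there is a transmission or an error. Thus $\J(\pi)+F(\pi)\ge\bar\beta$, and $\phi(F)\ge\bar\beta-F$. For $0<F'<F<\bar\beta$, convexity gives
\[
 1\le\frac{\phi(F)}{\bar\beta-F}\le\eta(F)\le\frac{\phi(F')-\phi(F)}{F-F'}\le\frac1{F-F'}.
\]
Letting $F'\to0$ proves~\eqref{eq:trivial}.

\textit{Part (iii).} By convexity, $\eta(F)$ is the supremum over $n\ge1$ of $n(\phi(F)-\phi(F+1/n))$. By part (i), a program can list all rationals below one of these numbers. If $\phi$ is differentiable at $F$, then the computable numbers $n(\phi(F-1/n)-\phi(F))$, for $n>1/F$, converge to $\eta(F)$ from above. Running both approximations until they are close computes $\eta(F)$.

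\textit{Part (iv).} Extend $\phi$ continuously to $0$. The function $\phi(F')+\lambda F'$ attains its minimum $\Lag^\lambda$ at some $F'\in[0,1]$. The line $\lambda'\mapsto\phi(F')+\lambda'F'$ lies above $\Lag^{\lambda'}$ and touches it at $\lambda$. Hence $F'$ equals the derivative $F$, and the claim follows.

\end{document}
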